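# Policy Optimization of Spectral Costs: Only the Mixed $\mathcal H_2/\mathcal H_\infty$ Cost Is Benign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pai, Watanabe, Tang and Zheng showed that every stationary point of the mixed $\mathcal H_2/\mathcal H_\infty$ cost over static state feedback is globally optimal. We ask which other costs have such a landscape. We consider all *spectral costs*, which integrate an increasing function of the closed-loop singular values over frequency, and classify them. On the closed $\mathcal H_\infty$-constrained set, *the mixed cost is, up to scale, the only spectral cost that never has a spurious local minimum*. On the open set, the only others are mixed costs with a looser bound, LQR, and risk-seeking costs. Every remaining cost has local minima that exceed the optimum by an arbitrarily large factor, on open sets of plants with four states and two inputs. This covers the exact $\mathcal H_\infty$-constrained $\mathcal H_2$ problem, its spectral penalty and barrier versions, and the $\mathcal H_p$ norms with $2<p<\infty$.

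## 1 Introduction

There are many ways to trade average performance against robustness. One can constrain the $\mathcal H_\infty$ norm while minimizing the $\mathcal H_2$ norm, add a barrier, or minimize an $\mathcal H_p$ norm. Classical mixed $\mathcal H_2/\mathcal H_\infty$ design minimizes a particular Riccati upper bound $J_{\rm mix}$ on the $\mathcal H_2$ cost [2,3].

Pai et al. [1] proved that $J_{\rm mix}$ has no spurious stationary points. Similar results hold for LQR [6] and $\mathcal H_\infty$ control [8,9]. One might infer that unstructured state feedback is benign for any reasonable cost, or at least for costs close to these.

This paper shows that both inferences are false. With a single performance channel, $J_{\rm mix}$ belongs to the family

$$J_\psi(K)=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\psi\big(T_K(j\omega)^*T_K(j\omega)\big)\,d\omega, \tag{1}$$

where $T_K$ is the closed-loop transfer matrix. We determine exactly which functions $\psi$ give a benign landscape for every plant.

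### 1.1 Our contributions

1. **A converse to global optimality.** Stationary points of $J_\psi$ are always globally optimal if and only if $1/\psi'$ is affine. Once policies on the $\mathcal H_\infty$ boundary are included, only $J_{\rm mix}$ avoids spurious local minima (Theorem 2). The two-channel mixed cost has a corresponding characterization (Theorem 3).

2. **Arbitrarily bad minima in fixed dimension.** Every cost outside this classification has local minima with an unbounded suboptimality ratio, already with four states (Theorem 1). This holds however close the cost is to LQR or to $J_{\rm mix}$.

3. **Analysis via a memory state.** We construct plants in which one state can serve either as a slow controller memory or as a fast actuator. The first use gives a small benefit and the second an arbitrarily large one. No descent path leads from the first to the second.

### 1.2 Related work

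**Mixed $\mathcal H_2/\mathcal H_\infty$ control.** The single-channel mixed cost equals an entropy integral [4], which is also a risk-sensitive cost [5]. The exact constrained problem may call for dynamic or infinite-order controllers [15,16], and $\ell_1$-optimal state feedback can also be dynamic [17]. Those results concern the order of optimal controllers, whereas ours concern local minima among static gains. A local method for the exact problem is given in [20].

**Policy optimization in control.** Global optimality of stationary points of the mixed cost was proved in [7] for one channel and in [1] for two, the latter using the convex lifting of [9]. Later positive results cover full-order LQG [10] and singular $\mathcal H_2$ synthesis [11]. Spurious local minima are known for static output feedback [12], reduced-order LQG [10], and gains shared among several plants [13]. Obstructions to LMI reformulations are studied in [14]. Our examples have a single plant, full state measurement and an unstructured gain. We know of no earlier classification of costs by their landscape.

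**Memory in linear prediction.** Lemma 3 uses a spectral form of Doob's observation that stationary Gauss–Markov processes are Ornstein–Uhlenbeck processes [18]. Testing an optimality residual with one extra first-order mode also appears in [10], where it yields descent directions for LQG. Here the extra mode creates the local minimum.

### 1.3 Paper outline

Section 2 defines spectral costs, and Section 3 classifies them. Section 4 gives the construction, and Section 5 concludes. The appendices contain the technical proofs.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2,\|\cdot\|_\infty$ for the $\mathcal H_2$ and $\mathcal H_\infty$ norms. Polynomials have real coefficients. Inside integrals, transfer functions are evaluated at $s=j\omega$.

## 2 Preliminaries

### 2.1 Plants and the mixed cost

A *plant* is a tuple $(A,B,W,Q,R)$ with $W,Q,R\succeq0$. It describes the system $\dot x=Ax+Bu+W^{1/2}w$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. For a policy $u=Kx$, put

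$$A_K=A+BK,\quad C_K=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix},\quad S_K=C_K^{\mathsf T}C_K,\quad T_K=C_K(sI-A_K)^{-1}W^{1/2}.$$

Let $\mathcal K$ be the set of $K$ with $A_K$ Hurwitz. For $\beta\in(0,\infty]$, let

$$\mathcal K_\beta=\{K\in\mathcal K:\|T_K\|_\infty<\beta\},\qquad \overline{\mathcal K}_\beta=\{K\in\mathcal K:\|T_K\|_\infty\le\beta\}.$$

A plant is *regular* if $W,Q,R\succ0$ and $\mathcal K_\beta\neq\emptyset$. For regular plants and finite $\beta$, the second set is the closure of the first [1, Theorem 1].

A *two-channel* plant also carries weights $Q_2,R_2\succ0$, which define $T_{2,K}$ in the same way. The single-channel case is $(Q_2,R_2)=(Q,R)$.

For real $c$ with $c\|T_K\|_\infty^2<1$, let $X_K(c)$ be the stabilizing solution of

$$A_KX+XA_K^{\mathsf T}+cXS_KX+W=0. \tag{2}$$

For finite $\beta$, the mixed cost is

$$J_{\rm mix}(K)=\operatorname{tr}\big((Q_2+K^{\mathsf T}R_2K)X_K(\beta^{-2})\big).$$

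When $\|T_K\|_\infty=\beta$, the matrix $X_K(\beta^{-2})$ denotes the minimal solution of (2). By continuity of minimal solutions [19, Theorem 11.2.1], it is the limit of $X_K(c)$ as $c\uparrow\beta^{-2}$.

**Lemma 1** ([1, Theorem 3 and Lemma 7]). *Consider a regular two-channel plant and $\beta<\infty$.*

*(a) Every stationary point of $J_{\rm mix}$ in $\mathcal K_\beta$ is a global minimizer.*

*(b) We have $K\in\overline{\mathcal K}_\beta$ and $J_{\rm mix}(K)\le t$ if and only if some $X\succ0$ satisfies*

$$\operatorname{tr}((Q_2+K^{\mathsf T}R_2K)X)\le t,\qquad A_KX+XA_K^{\mathsf T}+\beta^{-2}XS_KX+W\preceq0.$$

### 2.2 Spectral costs

**Definition 1.** A *profile* is a function $\psi\in C^1[0,\beta^2)$ with $\psi(0)=0$ and $\psi'>0$ on $(0,\beta^2)$. Its *spectral cost* is (1).

The cost $J_\psi$ is $C^1$ on $\mathcal K_\beta$. It is defined on $\overline{\mathcal K}_\beta$ with values in $[0,\infty]$, because the gain reaches $\beta$ at only finitely many frequencies.

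A profile is *logarithmic* if it is a positive multiple of

$$\psi_c(x)=-c^{-1}\ln(1-cx),\qquad c\le\beta^{-2},$$

where $\psi_0(x)=x$. Equivalently, $1/\psi'$ is affine on $(0,\beta^2)$. The classical entropy identity, recalled in Appendix A.1, is

$$J_{\psi_c}(K)=\operatorname{tr}(S_KX_K(c)). \tag{3}$$

Thus $c=\beta^{-2}$ gives the single-channel mixed cost, $c=0$ gives LQR, and $c<0$ gives risk-seeking control.

### 2.3 Problem statement

We ask which profiles make every local minimizer global for every regular plant, and how poor a local minimizer can be otherwise. Local minimizers are taken relative to $\overline{\mathcal K}_\beta$. For $L>1$, we call a local minimizer $K$ *$L$-bad* if

$$J_\psi(K)>L\inf_{\mathcal K_\beta}J_\psi .$$

## 3 Classification of Benign Costs

### 3.1 The single-channel case

The positive statements are essentially known. Appendix A.2 derives the form we need.

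**Proposition 1.** *Consider a regular plant.*

*(a) If $\psi$ is logarithmic, every stationary point of $J_\psi$ in $\mathcal K_\beta$ minimizes $J_\psi$ over $\mathcal K_\beta$.*

*(b) If $\beta<\infty$, every local minimizer of $J_{\rm mix}$ on $\overline{\mathcal K}_\beta$ is global, for one or two channels.*

Our main result shows that there are no other positive cases.

**Theorem 1.** *Let $\psi$ be a profile and $L>1$. Suppose that either*

*(I) $\psi$ is not logarithmic, or*

*(II) $\beta<\infty$ and $\psi$ is a positive multiple of $\psi_c$ with $c<\beta^{-2}$.*

*Then there is a nonempty open set of regular plants with $n=4$ and $m=2$, for each of which $J_\psi$ has an $L$-bad local minimizer $K$. In Case I it satisfies $\|T_K\|_\infty<\beta$, and in Case II it satisfies $\|T_K\|_\infty=\beta$.*

The proof is given in Section 4. Together with Proposition 1, it yields the classification.

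**Theorem 2.** *For a profile $\psi$, the following are equivalent:*

1. *$\psi$ is logarithmic.*
2. *For every regular plant, every stationary point in $\mathcal K_\beta$ minimizes $J_\psi$ over $\mathcal K_\beta$.*
3. *There is an $L>1$ such that no regular plant with $n=4$, $m=2$ has an $L$-bad local minimizer in $\mathcal K_\beta$.*

*Moreover, let $\beta<\infty$. Then all local minimizers on $\overline{\mathcal K}_\beta$ are global for every regular plant if and only if $J_\psi$ is a positive multiple of $J_{\rm mix}$.*

**Corollary 1.** *For every $L>1$, each of the following costs has an $L$-bad local minimizer on some regular plant with four states and two inputs:*

1. *the exact cost $\|T_K\|_2^2$ on $\overline{\mathcal K}_\beta$, for any finite $\beta$;*
2. *the $\mathcal H_p$ norm $\big(\frac1{2\pi}\int\operatorname{tr}(T_K^*T_K)^{p/2}d\omega\big)^{1/p}$ on $\mathcal K$, for any $2<p<\infty$;*
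3. *the single-channel cost $(1-\tau)J_{\rm mix}+\tau\|T_K\|_2^2$ on $\mathcal K_\beta$, for any finite $\beta$ and $0<\tau<1$;*
4. *the two-channel cost $\|T_{2,K}\|_2^2+J_\phi(K)$ on $\mathcal K_\beta$, for any nonlinear nondecreasing penalty or barrier $\phi\in C^1[0,\beta^2)$ with $\phi(0)=0$.*

**Proof:** Item 1 is Case II with $c=0$. Items 2 and 3 correspond to profiles that are not logarithmic. For item 4, take $(Q_2,R_2)=a(Q,R)$, which gives the profile $ax+\phi(x)$. Two nonconstant functions of the form $\mathrm{const}/(1-cx)$ cannot differ by $1$. Hence this profile is not logarithmic for at least one of $a=1,2$. $\square$

### 3.2 The two-channel case

Spectral costs extend naturally to two channels. Let $\mathcal G_K$ be the causal convolution operator on $L^2(0,\infty)$ with transfer matrix $T_K^{\mathsf T}$. Let $h_i$ be the columns of the impulse response of $T_{2,K}^{\mathsf T}$. Define

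$$J^{(2)}_\psi(K)=\sum_i\big\langle h_i,\ \psi'(\mathcal G_K\mathcal G_K^*)\,h_i\big\rangle .$$

This is the $\mathcal H_2$ energy of one channel, reweighted by a function of the gain of the other.

**Lemma 2.** *For regular plants and $\beta<\infty$, the cost $J^{(2)}_\psi$ is well defined on $\overline{\mathcal K}_\beta$. It equals $J_\psi$ when the channels coincide. For $\psi=\psi_{\beta^{-2}}$, it equals the two-channel cost $J_{\rm mix}$.*

The proof is in Appendix A.3. Theorem 1 and Proposition 1(b) now characterize the cost studied in [1].

**Theorem 3.** *Let $\beta<\infty$. All local minimizers of $J^{(2)}_\psi$ on $\overline{\mathcal K}_\beta$ are global for every regular two-channel plant if and only if $J_\psi^{(2)}$ is a positive multiple of $J_{\rm mix}$.*

## 4 Analysis via a Memory State

### 4.1 Traps

In Case I, choose $q_1,q_2>0$ with $q_1+q_2<\beta^2$ such that $1/\psi'$ is not affine on $[q_2,q_1+q_2]$. Then replace $\beta$ by a strictly smaller value that still satisfies $\beta^2>q_1+q_2$. This is harmless, since both the local minimizer and the cheaper policy will lie in the smaller open set.

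In both cases $\psi$ is now $C^1$ on $[0,\beta^2]$ with $\psi'(\beta^2)>0$. Extend it beyond $\beta^2$ by its tangent line, and write $J=J_\psi$. Then $J$ and $\|T_K\|_\infty$ are jointly continuous in the plant and $K$ wherever $A_K$ is Hurwitz. Monotonicity of eigenvalues gives

$$0\le\operatorname{tr}\psi(M+N)-\operatorname{tr}\psi(M)\le(\sup\psi')\operatorname{tr}N\qquad(M,N\succeq0), \tag{4}$$

and the first inequality is strict if $N\ne0$.

**Definition 2.** A compact set $\mathcal N\subset\mathcal K$ is a *trap* with *center* $K_0\in\mathcal N\cap\mathcal K_\beta$ if $J(K)>J(K_0)$ for all $K\in\partial\mathcal N\cap\overline{\mathcal K}_\beta$. The trap is *interior* if $\mathcal N\subset\mathcal K_\beta$.

A minimizer of $J$ over $\mathcal N\cap\overline{\mathcal K}_\beta$ cannot lie on $\partial\mathcal N$, so it is a local minimizer. Moreover, no feasible path of nonincreasing cost that starts near $K_0$ can leave $\mathcal N$.

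The auxiliary plants below have singular weights. We specify them through nonsquare factors of $W,Q,R$, which does not affect the nonzero singular values of $T_K$.

### 4.2 Proof of Theorem 1

**Step 1: A preferred pole.** For $\lambda>1$, let

$$A_0=\operatorname{diag}(-1,-\lambda),\quad b_0=(1,1)^{\mathsf T},\quad d=(s+1)(s+\lambda),\quad \Pi=(sI-A_0)^{-1}b_0 .$$

Given $b$ and $C$, set $G=C\Pi$, $H=C(sI-A_0)^{-1}b$, and $y=-H^*G$ on the imaginary axis. We choose these data and a measure $\nu$ as follows.

- *Case I.* Take $b=(1,0)^{\mathsf T}$ and $C=\operatorname{diag}(\sqrt{q_1},\lambda\sqrt{q_2})$, so that
$$|G|^2=\frac{q_1}{1+\omega^2}+\frac{q_2\lambda^2}{\lambda^2+\omega^2},\qquad y=-\frac{q_1}{1+\omega^2}.$$
Let $d\nu=\psi'(|G|^2)\,d\omega/2\pi$.

- *Case II.* Take $\lambda=2$, $b=b_0$ and $C=3\beta(-1,2)$, so that $G=H=3\beta s/d$ and $y=-|G|^2$. Here $|G|\le\beta$, with equality only at $\pm\omega_0$, where $\omega_0=\sqrt2$. Let $\nu$ be $\psi'(|G|^2)\,d\omega/2\pi$ plus a unit point mass at $\omega_0$. This mass acts as a multiplier for the $\mathcal H_\infty$ constraint.

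We use the real inner product $\langle g,h\rangle=\operatorname{Re}\int\bar gh\,d\nu$, with norm $\|\cdot\|$. For $\alpha>0$, define spaces of rational functions with polynomial numerators $N$:

$$\mathcal M=\Big\{\frac Nd:\deg N\le1\Big\},\qquad \mathcal X_\alpha=\frac{\mathcal M}{s+\alpha},\qquad \mathcal U_\alpha=\Big\{\frac N{(s+\alpha)d}:\deg N\le2\Big\}.$$

The space $\mathcal M$ describes static readouts of the two states. The space $\mathcal U_\alpha$ adds a first-order memory with pole $-\alpha$. Let $f(\alpha)=\operatorname{dist}(y,\mathcal U_\alpha)^2$.

**Lemma 3.** *In Case I with $\lambda$ large enough, and in Case II, there are $0<\alpha_1<\alpha_2<\alpha_3$ with $f(\alpha_2)<\min\{f(\alpha_1),f(\alpha_3)\}$.*

**Step 2: A trap with three states.** Fix such a $\lambda$. Let $\ell=(-1,\lambda)/(\lambda-1)$, so that $Z:=\ell\,\Pi=s/d$. Consider

$$\begin{aligned}&\dot x=A_0x+b_0w_1+\varepsilon bu_1,\qquad \dot\xi=u_2,\\ &z_1=\sqrt{1+\varepsilon\sigma}\,Cx,\qquad z_2=\sqrt\varepsilon\,u_1,\qquad z_3=\sqrt{\varepsilon\eta}\,(\xi-\ell x).\end{aligned} \tag{5}$$

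For small $\varepsilon$, the weak input $u_1$ faces the approximation problem of Step 1, with $\xi$ as its memory. The output $z_3$ removes the freedom in how this memory is realized.

**Lemma 4.** *There are $\varepsilon,\eta>0$ and $\sigma>-1/\varepsilon$ such that (5) has a trap, which is interior in Case I. Moreover, some feedback $u_1=k_\flat x$ stabilizes $x$ and makes the $\mathcal H_\infty$ norm from $w_1$ to $(z_1,z_2)$ less than $\beta$.*

**Step 3: Making the trap expensive.** Add a fourth state and modify the last output:

$$\dot\zeta=\Lambda(w_2-\zeta),\qquad z_3=\sqrt{\varepsilon\eta}\,(\xi-\ell x-\delta\zeta). \tag{6}$$

The new disturbance has small amplitude $\delta$ and large bandwidth $\Lambda$. The state $\xi$ can cancel it only by giving up its slow pole.

**Lemma 5.** *There are $\delta>0$ and $M<\infty$ such that, for all large $\Lambda$, the four-state plant has a trap $\mathcal N'$ and a policy $K_\flat\in\mathcal K_\beta$ with $J(K_\flat)\le M$. The trap is interior in Case I, and $\min_{\mathcal N'}J\to\infty$ as $\Lambda\to\infty$.*

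Lemmas 3–5 are proved in Appendix B.

**Step 4: Regular plants.** Fix $\Lambda$ with $\min_{\mathcal N'}J>LJ(K_\flat)$, and let $K_0'$ be the center of $\mathcal N'$. The trap condition says that

$$\max\{\|T_K\|_\infty-\beta,\ J(K)-J(K_0')\}>0\quad\text{on the compact set }\partial\mathcal N'.$$

It therefore persists under small changes of the plant. So do stability on $\mathcal N'$, strict feasibility of $K_0'$ and $K_\flat$, the cost inequality, and interiority in Case I.

Add a small multiple of the identity to each of $W,Q,R$. The resulting plant, and every plant near it, is regular and has an $L$-bad local minimizer in $\mathcal N'$. In Case II, Proposition 1(a) forces this minimizer onto the boundary. $\square$

## 5 Conclusions

Among spectral costs, a benign landscape on the closed $\mathcal H_\infty$-constrained set characterizes the mixed $\mathcal H_2/\mathcal H_\infty$ cost. For every other profile, local optimality gives no plant-independent approximation guarantee, even with four states.

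Our plants have widely separated time scales, so guarantees that depend on conditioning remain possible. We have not determined whether four states are necessary. Criteria that are not frequency integrals, such as the $\mathcal H_\infty$ norm itself, lie outside the classification.

## Appendix A Proofs in Sections 2 and 3

### A.1 Proof of (3)

The case $c=0$ is the Gramian formula. For $c\ne0$ with $c\|T_K\|_\infty^2<1$, write $X=X_K(c)$. Equation (2) gives $I-cT_KT_K^*=DD^*$ on the imaginary axis, where

$$D=I-cC_K(sI-A_K)^{-1}XC_K^{\mathsf T},\qquad \det D=\frac{\det(sI-A_K-cXS_K)}{\det(sI-A_K)}.$$

For real Hurwitz matrices $A',A''$ of equal size,

$$\frac1{2\pi}\int\ln\Big|\frac{\det(j\omega I-A')}{\det(j\omega I-A'')}\Big|^2d\omega=\operatorname{tr}A''-\operatorname{tr}A'.$$

This proves (3). For boundary policies and $c=\beta^{-2}$, let $c\uparrow\beta^{-2}$ and use monotone convergence. $\square$

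### A.2 Proof of Proposition 1

(a) For $c>0$, apply Lemma 1(a) at the level $c^{-1/2}\ge\beta$.

For $c\le0$, the transpose of (3) gives $J_{\psi_c}(K)=\operatorname{tr}(WP)$, where

$$A_K^{\mathsf T}P+PA_K+cPWP+S_K=0$$

and $\hat A=A_K+cWP$ is Hurwitz. Differentiation gives the gradient $2(RK+B^{\mathsf T}P)\Sigma$, where $\hat A\Sigma+\Sigma\hat A^{\mathsf T}+W=0$. Since $\Sigma\succ0$, stationarity means $RK+B^{\mathsf T}P=0$.

Let $K'\in\mathcal K$ have associated matrices $P',\hat A'$. Subtracting the two Riccati equations shows that $\Delta=P'-P$ satisfies

$$\hat A'^{\mathsf T}\Delta+\Delta\hat A'-c\Delta W\Delta+(K'-K)^{\mathsf T}R(K'-K)=0.$$

Since $\hat A'$ is Hurwitz and $c\le0$, we get $\Delta\succeq0$.

(b) The conditions of Lemma 1(b) are convex in $(t,X,Y)$, where $Y=KX$. Lift two policies $K,K'$ with $t$ equal to their costs, and join the lifts by a segment. This gives a continuous path $K_\tau$ in $\overline{\mathcal K}_\beta$ with

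$$J_{\rm mix}(K_\tau)\le(1-\tau)J_{\rm mix}(K)+\tau J_{\rm mix}(K').$$

Hence a policy that is not globally optimal is not a local minimizer. $\square$

### A.3 Proof of Lemma 2

Let $\mathfrak m$ be the sum of the spectral measures of $\mathcal G_K\mathcal G_K^*$ at the vectors $h_i$. It is a finite measure on $[0,\beta^2]$. For $0<c<\beta^{-2}$,

$$\int\frac{d\mathfrak m(x)}{1-cx}=\sum_i\sup_{v\in L^2}\big(\|h_i+\mathcal G_Kv\|_{L^2}^2-c^{-1}\|v\|_{L^2}^2\big)=\operatorname{tr}\big((Q_2+K^{\mathsf T}R_2K)X_K(c)\big).$$

The first equality maximizes a concave quadratic. The second completes the square with (2) along the transposed system.

The right side has a finite limit as $c\uparrow\beta^{-2}$. Hence $\mathfrak m$ has no atom at $\beta^2$, and $J_\psi^{(2)}=\int\psi'\,d\mathfrak m$ is well defined. The limit also identifies $J^{(2)}_{\psi_{\beta^{-2}}}$ with $J_{\rm mix}$.

Now let the channels coincide. Let $2\pi N(x)$ be the integral over $\omega$ of the number of eigenvalues of $T_K^*T_K$ that exceed $x$. By Tonelli's theorem, $J_\psi=\int\psi'N\,dx$. By (3), the measures $N\,dx$ and $\mathfrak m$ give the same integral to $(1-cx)^{-1}$ for all small $c>0$. They therefore have the same moments. Both have compact support, so they are equal. $\square$

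## Appendix B Proofs in Section 4

### B.1 Proof of Lemma 3

We begin with a criterion. Suppose that $\nu$ has a density bounded between positive constants, and possibly an atom at $\omega_0$. Let $\mathcal M'$ be a finite-dimensional space of stable, strictly proper rational functions. Let $\rho$ be $y$ minus its projection onto $\mathcal M'$, and put $v_\alpha=\sqrt\alpha/(s+\alpha)$. For all but finitely many $\alpha$,

$$\operatorname{dist}(y,\mathcal M'+\mathbb Rv_\alpha)^2=\|\rho\|^2-\frac{\langle\rho,v_\alpha\rangle^2}{\operatorname{dist}(v_\alpha,\mathcal M')^2}. \tag{7}$$

The norms $\|v_\alpha\|$ lie between positive constants. As $\alpha\to0$ or $\alpha\to\infty$, we have $v_\alpha\to0$ at every $\omega\neq0$, and hence weakly. So (7) tends to $\|\rho\|^2$ at both ends. Thus (7) has the required three-point property provided that

$$\langle\rho,v_\alpha\rangle\not\equiv0. \tag{8}$$

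The three points can be chosen outside any given finite set.

**Case II.** The density is bounded between positive constants because $c<\beta^{-2}$. Take $\mathcal M'=\mathcal M$, so that (7) equals $f(\alpha)$ for $\alpha\ne1,2$.

We first show that $\rho_0:=\rho(j\omega_0)\neq0$. Otherwise the projection of $y$ takes the value $-\beta^2$ at $j\omega_0$. Evaluation at $j\omega_0$ is injective on $\mathcal M$, so the projection is $-\beta G$. Since $|G|^2=\beta\operatorname{Re}G$, we get $\rho=j\beta\operatorname{Im}G$. Then $\langle\rho,G\rangle=\beta\int(\operatorname{Im}G)^2d\nu>0$, which contradicts $\rho\perp\mathcal M$.

By conjugate symmetry,

$$\Big\langle\rho,\frac1{s+\alpha}\Big\rangle=\frac1{2\pi}\int\frac{\psi'(|G|^2)\,\bar\rho}{\alpha+j\omega}\,d\omega+\frac12\Big(\frac{\bar\rho_0}{\alpha+j\omega_0}+\frac{\rho_0}{\alpha-j\omega_0}\Big).$$

The right side is analytic for $\operatorname{Re}\alpha>0$. Put $\alpha=j\omega_0+t$ and let $t\downarrow0$. The integral is $O(t^{-1/2})$ by Cauchy–Schwarz, while the remaining part is $\rho_0/(2t)+O(1)$. So this function is not identically zero, and the identity theorem gives (8).

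**Case I.** We first use the limiting weight $\Phi=\psi'\big(q_2+q_1/(1+\omega^2)\big)$ in place of $\psi'(|G|^2)$. It is bounded between positive constants. Take $\mathcal M'=\mathbb R\cdot(s+1)^{-1}$, and write the projection of $y$ as $k/(s+1)$. Then

$$\bar\rho=-\frac{q_1+k+jk\omega}{1+\omega^2}.$$

Put

$$g=\frac{\Phi}{1+\omega^2},\qquad I_0=\int g\,d\omega,\qquad I(\alpha)=\int\frac{g\,d\omega}{\alpha^2+\omega^2}.$$

If (8) fails, then for all $\alpha>0$,

$$(q_1+k)\,\alpha I(\alpha)+k\big(I_0-\alpha^2I(\alpha)\big)=0.$$

This forces $k\ne0$ and $\alpha(\alpha+\vartheta)I(\alpha)=I_0$, where $\vartheta=-(q_1+k)/k$. Since $0<\alpha I(\alpha)\le\pi\sup g$, letting $\alpha\to0$ shows that $\vartheta>0$. Now

$$\int\frac{d\omega}{(\vartheta^2+\omega^2)(\alpha^2+\omega^2)}=\frac{\pi}{\vartheta\alpha(\alpha+\vartheta)}.$$

The Stieltjes transform is injective and $g$ is even and continuous, so $g$ is a multiple of $1/(\vartheta^2+\omega^2)$. Hence $1/\Phi$ is a multiple of $1+(\vartheta^2-1)/(1+\omega^2)$. This makes $1/\psi'$ affine on $[q_2,q_1+q_2]$, a contradiction. So (8) holds, and we fix three suitable points $\alpha_i\neq1$.

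We now return to the true weight. For large $\lambda$, the space $\mathcal U_{\alpha_i}$ is spanned by $(s+1)^{-1}$, $v_{\alpha_i}$ and $v_\lambda$. As $\lambda\to\infty$, the weight $\psi'(|G|^2)$ tends to $\Phi$ pointwise and boundedly. The inner products of $v_\lambda$ with $y$ and with the other two basis vectors tend to zero, because $|v_\lambda|\to0$ weakly in $L^2(d\omega)$. Finally, the substitution $\omega=\lambda t$ gives

$$\|v_\lambda\|^2\to\frac1{2\pi}\int\psi'\Big(\frac{q_2}{1+t^2}\Big)\frac{dt}{1+t^2}>0.$$

The Gram matrix thus has an invertible block-diagonal limit, and $f(\alpha_i)$ tends to the value (7) for the weight $\Phi$. The strict inequalities persist for large $\lambda$. $\square$

### B.2 Proof of Lemma 4

Write a policy $K$ as $u_1=kx+\kappa\xi$ and $u_2=\theta x-\alpha\xi$, with $\alpha>0$. At $\varepsilon=0$ it is stabilizing, and the responses of $\xi$ and $u_1$ to $w_1$ are

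$$\Xi_K=\frac{\theta\,\Pi}{s+\alpha}\in\mathcal X_\alpha,\qquad U_K=k\,\Pi+\kappa\,\Xi_K\in\mathcal U_\alpha .$$

Set

$$e_K(\omega)=|U_K-y|^2+\eta|\Xi_K-Z|^2,\qquad F(K)=\int e_K\,d\nu.$$

**Part I: $F$ has a strict local minimizer.** Let $f_1(\alpha)=\operatorname{dist}(Z,\mathcal X_\alpha)^2$. Then

$$F(K)\ge f(\alpha)+\eta f_1(\alpha), \tag{9}$$

with equality exactly when $U_K$ and $\Xi_K$ are the respective projections of $y$ and $Z$.

Both $f$ and $f_1$ are real analytic. Indeed, the monomial bases have invertible Gram matrices, and all inner products involved are analytic in $\alpha$. Fix $\eta>0$ so small that $f+\eta f_1$ retains the three-point property of Lemma 3. It then has a local minimizer $\alpha_0$, which is strict because the function is analytic and nonconstant.

Let $\Xi^\circ$ be the projection of $Z$ onto $\mathcal X_{\alpha_0}$. We have $\mathcal M\cap\mathcal X_{\alpha_0}=\mathbb R\cdot d^{-1}$ and

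$$\langle Z,d^{-1}\rangle=0,\qquad \Big\langle Z,\frac1{(s+\alpha_0)d}\Big\rangle=-\int\frac{\omega^2}{\alpha_0^2+\omega^2}\,\frac{d\nu}{|d|^2}\ne0 .$$

So $\Xi^\circ$ is nonzero and orthogonal to $d^{-1}$, and hence $\Xi^\circ\notin\mathcal M$. It follows that $\mathcal U_{\alpha_0}=\mathcal M\oplus\mathbb R\,\Xi^\circ$.

The map $k\mapsto k\Pi$ is a bijection onto $\mathcal M$. Therefore exactly one policy $K_0$ with $\alpha=\alpha_0$ attains equality in (9), and it is a strict local minimizer of $F$. Choose a small closed ball $\mathcal N$ around $K_0$ and $\gamma>0$ with

$$F\ge F(K_0)+3\gamma\quad\text{on }\partial\mathcal N. \tag{10}$$

**Part II: $\mathcal N$ is a trap for small $\varepsilon$.** For small $\varepsilon$, all policies in $\mathcal N$ stabilize (5). The responses of $u_1,\xi,\ell x$ differ from $U_K,\Xi_K,Z$ by $O(\varepsilon/(1+|\omega|))$. Also $Cx=Gw_1+\varepsilon Hu_1$ and $G^*H=-\bar y$. Thus the closed-loop column $t_K$ satisfies, uniformly on $\mathcal N$,

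$$|t_K|^2=|G|^2+\varepsilon\big(e_K+\sigma|G|^2-|y|^2\big)+O\Big(\frac{\varepsilon^2}{1+\omega^2}\Big). \tag{11}$$

Uniform continuity of $\psi'$ then gives, again uniformly,

$$J(K)-J(K_0)=\frac{\varepsilon}{2\pi}\int\psi'(|G|^2)\,(e_K-e_{K_0})\,d\omega+o(\varepsilon). \tag{12}$$

In Case I, take $\sigma=0$. Since $\|G\|_\infty<\beta$, we have $\mathcal N\subset\mathcal K_\beta$ for small $\varepsilon$. By (10) and (12), $\mathcal N$ is an interior trap. The choice $k_\flat=0$ has the required property.

In Case II, define $\sigma$ by $\sigma\beta^2=\beta^4-e_{K_0}(\omega_0)-\gamma$. The function $|G|^2$ vanishes at infinity and peaks only at $\pm\omega_0$. The coefficients of $\varepsilon$ in (11) are even, uniformly bounded and equicontinuous. Hence

$$\|t_K\|_\infty^2=\beta^2+\varepsilon\big(e_K(\omega_0)-e_{K_0}(\omega_0)-\gamma\big)+o(\varepsilon)$$

uniformly on $\mathcal N$.

For small $\varepsilon$, it follows that $K_0\in\mathcal K_\beta$. It also follows that every $K\in\mathcal N\cap\overline{\mathcal K}_\beta$ satisfies $e_K(\omega_0)-e_{K_0}(\omega_0)\le2\gamma$. Subtracting this contribution of the atom from (10) and using (12), we get

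$$J(K)-J(K_0)\ge\varepsilon\gamma+o(\varepsilon)>0\quad\text{on }\partial\mathcal N\cap\overline{\mathcal K}_\beta.$$

Finally, take $k_\flat=-\beta C$. The characteristic polynomial of $x$ becomes $d+3\varepsilon\beta^2s$, which is Hurwitz, and $Cx$ has peak gain $\beta/(1+\varepsilon\beta^2)$. Since $\sigma<\beta^2$, the squared norm from $w_1$ to $(z_1,z_2)$ is

$$\beta^2\,\frac{1+\varepsilon\sigma+\varepsilon\beta^2}{(1+\varepsilon\beta^2)^2}<\beta^2.\qquad\square$$

### B.3 Proof of Lemma 5

Keep $\varepsilon,\eta,\sigma,\mathcal N$ fixed, and write $J_3$ for the cost of (5). A four-state policy is a pair $(K,a)$, where $a=(a_1,a_2)$ is the gain from $\zeta$ to $u$. It is stabilizing whenever $K\in\mathcal N$. Its closed loop is

$$T=\Big[\,t_K,\ \ \frac{\Lambda}{s+\Lambda}\,r\,\Big],$$

where $r$ is the response of $z$ to $\zeta$. The column $r$ is stable, proper, independent of $\Lambda$, and linear in $(a,\delta)$. We have

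$$\|t_K\|_\infty^2\le\|T\|_\infty^2\le\|t_K\|_\infty^2+\|r\|_\infty^2. \tag{13}$$

**Part I: Splitting the cost.** Let $h=|r(\infty)|^2=\varepsilon a_1^2+\varepsilon\eta\delta^2$. Since $r$ has real coefficients, $|r|^2-h=O(1/(1+\omega^2))$, uniformly for $K\in\mathcal N$ and bounded $(a,\delta)$.

Put $\mu=1/\Lambda$ and $\chi=1/(1+\mu^2\omega^2)$. Then

$$J(K,a)=\Lambda\Psi(h)+E(K,a,\delta,\mu), \tag{14}$$

where

$$\Psi(h)=\frac1{2\pi}\int\psi\Big(\frac h{1+\omega^2}\Big)d\omega,\qquad E=\frac1{2\pi}\int\big[\operatorname{tr}\psi(t_Kt_K^*+\chi rr^*)-\psi(\chi h)\big]d\omega .$$

The function $\Psi$ is strictly increasing, with $\Psi(0)=0$. By (4), the integrand of $E$ is bounded in absolute value by

$$(\sup\psi')\big(|t_K|^2+\big||r|^2-h\big|\big)=O\big(1/(1+\omega^2)\big).$$

By dominated convergence, $E$ is jointly continuous, including at $\mu=0$.

**Part II: The trap.** Let $E_0(K,a_2)$ be the value of $E$ at $a_1=\delta=\mu=0$, so that $E_0(K,0)=J_3(K)$. At these parameter values $r=a_2\hat r_K$. The last entry of $\hat r_K$ is $\sqrt{\varepsilon\eta}/s+O(s^{-2})$, so $\hat r_K\not\equiv0$. By (4), $E_0$ is strictly increasing in $|a_2|$. It tends to infinity with $|a_2|$ because $\psi$ is unbounded.

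We choose $\bar a_2>0$ such that

$$E_0(K,\pm\bar a_2)>J_3(K_0)\quad\text{for all }K\in\mathcal N. \tag{15}$$

In Case II, any sufficiently large $\bar a_2$ works, by monotonicity and compactness. In Case I, first move the center $K_0$ to a minimizer of $J_3$ over $\mathcal N$, which preserves the trap. Then every $\bar a_2>0$ satisfies (15). Take it so small that $\|t_K\|_\infty^2+\bar a_2^2\|\hat r_K\|_\infty^2<\beta^2$ on $\mathcal N$.

By (15) and Lemma 4, we have $E_0>E_0(K_0,0)$ on the compact set

$$\mathcal B=\big\{(K,a_2)\in\partial(\mathcal N\times[-\bar a_2,\bar a_2]):\|t_K\|_\infty\le\beta\big\}.$$

By continuity, we can fix small $\bar a_1,\delta,\mu_0>0$ such that

$$E(K,a,\delta,\mu)>E(K_0,0,\delta,\mu)\quad\text{if }(K,a_2)\in\mathcal B,\ |a_1|\le\bar a_1,\ 0\le\mu\le\mu_0. \tag{16}$$

Let $\mathcal N'=\mathcal N\times[-\bar a_1,\bar a_1]\times[-\bar a_2,\bar a_2]$. By (13), we may also take $\bar a_1$ and $\delta$ so small that $(K_0,0)\in\mathcal K_\beta$ for every $\Lambda$, and that $\mathcal N'\subset\mathcal K_\beta$ in Case I. Let $\bar E$ bound $|E|$ on $\mathcal N'$ for $0\le\mu\le\mu_0$.

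Take $\Lambda\ge1/\mu_0$ and a point $(K,a)\in\partial\mathcal N'\cap\overline{\mathcal K}_\beta$. There are two possibilities.

- If $|a_1|<\bar a_1$, then $(K,a_2)\in\mathcal B$ by (13). The first term of (14) is smallest at $a_1=0$, so (16) gives $J(K,a)>J(K_0,0)$.

- If $|a_1|=\bar a_1$, then
$$J(K,a)-J(K_0,0)\ge\Lambda\big[\Psi(\varepsilon\bar a_1^2+\varepsilon\eta\delta^2)-\Psi(\varepsilon\eta\delta^2)\big]-2\bar E,$$
which is positive for large $\Lambda$.

Thus $\mathcal N'$ is a trap for large $\Lambda$. Moreover,

$$\min_{\mathcal N'}J\ge\Lambda\Psi(\varepsilon\eta\delta^2)-\bar E\to\infty.$$

**Part III: A cheap policy.** Take

$$u_1=k_\flat x,\qquad u_2=-\alpha(\xi-\ell x-\delta\zeta).$$

This policy is stabilizing for every $\alpha>0$. The outputs $(z_1,z_2)$ are those of Lemma 4 and depend on neither $\alpha$ nor $\Lambda$. The remaining output is

$$z_3=-\sqrt{\varepsilon\eta}\,\frac{s}{s+\alpha}\,(\ell x+\delta\zeta).$$

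The transfer function from $w$ to $\ell x+\delta\zeta$ is stable, strictly proper and independent of $\alpha$, so its product with $s$ is bounded on the imaginary axis. For fixed $\Lambda$, the map $w\mapsto z_3$ therefore has $\mathcal H_\infty$ norm $O(\alpha^{-1})$ and $\mathcal H_2$ norm $O(\alpha^{-1/2})$.

Choose $\alpha$ so large that the policy lies in $\mathcal K_\beta$ and this $\mathcal H_2$ norm is at most $1$. Its cost is at most $(\sup\psi')\|T\|_2^2$, which is bounded independently of $\Lambda$. $\square$

## References

[1] C.-F. Pai, Y. Watanabe, Y. Tang and Y. Zheng, "Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality," arXiv:2603.04843, 2026.

[2] D. S. Bernstein and W. M. Haddad, "LQG control with an $H_\infty$ performance bound: A Riccati equation approach," *IEEE Trans. Automat. Control*, vol. 34, 1989.

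[3] P. P. Khargonekar and M. A. Rotea, "Mixed $H_2/H_\infty$ control: A convex optimization approach," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[4] D. Mustafa, "Relations between maximum-entropy/$H_\infty$ control and combined $H_\infty$/LQG control," *Systems Control Lett.*, vol. 12, 1989.

[5] K. Glover and J. C. Doyle, "State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity," *Systems Control Lett.*, vol. 11, 1988.

[6] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[7] K. Zhang, B. Hu and T. Başar, "Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence," *SIAM J. Control Optim.*, vol. 59, 2021.

[8] X. Guo and B. Hu, "Global convergence of direct policy search for state-feedback $\mathcal H_\infty$ robust control: A revisit of nonsmooth synthesis with Goldstein subdifferential," *NeurIPS*, 2022.

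[9] Y. Zheng, C.-F. Pai and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting," arXiv:2406.04001, 2024.

[10] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[11] A. Sharifi Kolarijani, P. Mohajerin Esfahani, T. Keviczky and M. A. Sharifi Kolarijani, "Benign geometry and distributional robustness of $\mathcal H_2$ synthesis," arXiv:2609.24421, 2026.

[12] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, 2021.

[13] S. Shakeri, P. Baranyi and M. Mesbahi, "Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version," arXiv:2608.02493, 2026.

[14] "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

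[15] M. A. Rotea and P. P. Khargonekar, "$H^2$-optimal control with an $H^\infty$-constraint: The state feedback case," *Automatica*, vol. 27, 1991.

[16] A. Megretski, "On the order of optimal controllers in the mixed $H_2/H_\infty$ control," *IEEE CDC*, 1994.

[17] I. J. Diaz-Bobillo and M. A. Dahleh, "State feedback $\ell_1$-optimal controllers can be dynamic," *Systems Control Lett.*, vol. 19, 1992.

[18] J. L. Doob, "The Brownian movement and stochastic equations," *Ann. of Math.*, vol. 43, 1942.

[19] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[20] P. Apkarian, D. Noll and A. Rondepierre, "Mixed $H_2/H_\infty$ control via nonsmooth optimization," *SIAM J. Control Optim.*, vol. 47, 2008.
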